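\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathfrak{F}}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
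\theoremstyle{remark}
\newtheorem{conjecture}{Conjecture}

\title[Diameters of CIM Polytopes with a Fixed Skeleton]{Diameters of Characteristic Imset Polytopes with a Fixed Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Learning a directed acyclic graph with a known skeleton $G$ is a linear program over a face $\CIM_G$ of the characteristic imset polytope.
We prove that $\CIM_G$ has diameter at most $2r+2$ whenever $G$ is connected of radius $r$, however many nodes and edges $G$ has.
This is optimal up to the additive constant, even for trees.
For graphs on $n$ nodes we prove the bound $4n/5$, and the sharp bound $\lfloor (n-1)/2\rfloor$ when $G$ has no induced diamond.
For every tree we determine the diameter up to a factor of about two.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec: intro}
Many score-based methods of causal discovery move along the edges of a polytope.
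The diameter of that polytope is the number of moves needed in the worst case when every move is chosen perfectly.
We study this number when the adjacencies of the causal graph are known and only their directions are sought.

For a directed acyclic graph (DAG) $\GG$ on $[n]=\{1,\dots,n\}$, write $\pa_\GG(v)$ for the set of parents of $v$.
Studen\'y, Hemmecke, and Lindner \cite{SHL10} attach to $\GG$ its \emph{characteristic imset} $c_\GG$, which has one coordinate for each $S\subseteq[n]$ with $|S|\geq 2$:
\[
c_\GG(S)\coloneqq
\begin{cases}
1 & \text{if $S\setminus\{v\}\subseteq\pa_\GG(v)$ for some $v\in S$},\\
0 & \text{otherwise.}
\end{cases}
\]
The convex hull of these vectors is the \emph{characteristic imset polytope} $\CIM_n$, and maximising the Bayesian information criterion is a linear program over it.
Each undirected graph $G=([n],E)$ determines a face
\[
\CIM_G\coloneqq\conv\left(c_\GG\colon \GG\text{ is an acyclic orientation of }G\right).
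\]

Linusson, Restadh, and Solus showed that several standard algorithms are edge-walks on $\CIM_n$ or on such faces \cite{LRS20}, and they described all edges of $\CIM_G$ for trees and cycles \cite{LRS22}.
Restadh \cite{R23} began the study of the diameters.
Besides $\diam\CIM_n\leq 2n-2$, he proved that $\diam\CIM_G\leq|E|$ for every $G$, and that
\begin{equation}
\label{eq: restadh}
\lfloor p/2\rfloor\leq\diam\CIM_G\leq m
\end{equation}
when $G$ is a tree with $m$ internal nodes whose longest path has $p$ edges.
He conjectured that turning a node into a sink always moves along at most one edge of $\CIM_G$, which would give $\diam\CIM_G\leq n-1$.
He also reported computations suggesting that the lower bound in \eqref{eq: restadh} is tight, and asked for the expected diameter when $G$ is a random tree.
Later work treats the edges and diameter of the chordal graph polytope \cite{LR23}, the facets of $\CIM_G$ for trees \cite{HJS24}, and DAGs of bounded in-degree \cite{CHP26}.
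We know of no published improvement of the bounds for $\CIM_G$.
Bounds for $\CIM_n$ do not provide one, since a face can have larger diameter than the polytope containing it.

Our main result is that the diameter is controlled by the radius of the skeleton.
In Section~\ref{subsec: connected} we prove that every connected graph $G$ of radius $r$ satisfies
\[
\diam\CIM_G\leq 2r+2.
\]
The construction is simplest for trees, so these come first, in Section~\ref{subsec: trees}.
There we prove the upper bound $p$ and give, for each $r\geq2$, a tree of radius $r$ with $\diam\CIM_G\geq p-2=2r-2$.
Thus the factor $2$ above is optimal and the lower bound in \eqref{eq: restadh} is not always attained.
It also follows that the expected diameter for a random tree is $\Theta(\sqrt n)$.
In Section~\ref{subsec: diamond} we prove the sharp bound $\diam\CIM_G\leq\lfloor(n-1)/2\rfloor$ for diamond-free graphs, a class containing all triangle-free graphs.
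Section~\ref{subsec: arbitrary} combines the two methods to give
\[
\diam\CIM_G\leq 4n/5
\]
for every graph $G$.
This improves by a constant factor on the bound predicted by the sink conjecture, although that conjecture itself fails (Example~\ref{ex: sink}).

\subsection{Background}
Unless stated otherwise, every DAG has skeleton $G$, that is, it is an acyclic orientation of $G$.
Adjacency of nodes always refers to $G$.
We write $\cl(v)$ for the set consisting of $v$ and its neighbours, and $G-B$ or $\GG-B$ for the result of deleting a set $B$ of nodes.
The \emph{radius} of a connected graph is the least $r$ such that some node is within distance $r$ of all nodes.
We often use acyclicity in the following form: if $a\to b\to c$ and $a$ is adjacent to $c$, then $a\to c$.

A \emph{v-structure at $v$} is a pair of edges $a\to v\leftarrow b$ with $a$ and $b$ distinct and non-adjacent.
If $a-v-b$ is an induced path of $G$, then $c_\GG(\{a,v,b\})$ is the indicator of this v-structure.
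Two DAGs are \emph{Markov equivalent} if they define the same conditional independence model.
The following is all that we need to know about this relation.

\begin{theorem}\cite{SHL10,VP90}
\label{thm: equivalence}
For DAGs $\GG$ and $\HH$ with the same skeleton, the following are equivalent: they are Markov equivalent; they have the same v-structures; $c_\GG=c_\HH$.
\end{theorem}

The imsets are $0/1$-vectors, so they are exactly the vertices of $\CIM_G$.
We write $\dist(\GG,\HH)$ for the least number of edges of $\CIM_G$ in a walk from $c_\GG$ to $c_\HH$, and $\diam\CIM_G$ for the largest such distance.
If $G$ has at most one node, then $\CIM_G$ is a point.

We use two standard facts about polytopes \cite{Zie95}.
A vertex that does not minimise a linear function has a neighbour where the function is smaller.
If vertices satisfy $x+y=x'+y'$ and $\conv(x,y)$ is an edge, then $\{x',y'\}=\{x,y\}$; this is called the \emph{rhombus criterion} in \cite{LR23}.

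\section{Diameter of \texorpdfstring{$\CIM_G$}{CIM G} polytopes}
\label{sec: diameter}
All of our upper bounds come from examining the smallest face that contains two given vertices.
For this it helps to collect the v-structures at a node into one object.

\begin{definition}
The \emph{core} $\kappa_\GG(v)$ is the set of parents of $v$ that occur in a v-structure of $\GG$ at $v$.
For two DAGs we put $\Delta(\GG,\HH)\coloneqq\{v\colon\kappa_\GG(v)\neq\kappa_\HH(v)\}$.
\end{definition}

For trees, $\Delta(\GG,\HH)$ is the set used in \cite{LRS22}.
The v-structures at $v$ correspond to the non-adjacent pairs in its core.
Hence $c_\GG=c_\HH$ if and only if $\Delta(\GG,\HH)=\emptyset$.
It is also immediate that
\begin{equation}
\label{eq: lost parent}
v\in\Delta(\GG,\HH)\text{ and }\pa_\HH(v)\subseteq\pa_\GG(v)
\quad\Longrightarrow\quad
\kappa_\GG(v)\not\subseteq\pa_\HH(v).
\end{equation}

Fix $\GG$ and $\HH$, let $\Delta=\Delta(\GG,\HH)$, and let $\FF=\FF(\GG,\HH)$ be the set of DAGs whose imsets lie in the smallest face of $\CIM_G$ containing $c_\GG$ and $c_\HH$.
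Call a function of a DAG $\XX$ \emph{affine} if it is an affine function of $c_\XX$.
The zero set of a non-negative affine function on a polytope is a face, so minimality gives the following principle.
\begin{itemize}
\item[$(\ast)$] An affine function that is non-negative on $\FF$ and vanishes at $\GG$ and $\HH$ vanishes on all of $\FF$.
\end{itemize}

\begin{lemma}
\label{lem: two cores}
For each node $v$ and set $C$, the indicator of $\kappa_\XX(v)=C$ is affine.
If $\XX\in\FF$, then $\kappa_\XX(v)\in\{\kappa_\GG(v),\kappa_\HH(v)\}$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the family of sets $C$ of neighbours of $v$ such that each member of $C$ is non-adjacent to some other member.
Every core at $v$ belongs to $\mathcal K$.
If $C\in\mathcal K$ is non-empty, then $v$ is the only node of $C\cup\{v\}$ adjacent to all the others.
Thus $c_\XX(C\cup\{v\})=1$ exactly when $C\subseteq\pa_\XX(v)$, which is equivalent to $C\subseteq\kappa_\XX(v)$.
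So the indicator $[C\subseteq\kappa_\XX(v)]$ is affine for every $C\in\mathcal K$, the case $C=\emptyset$ being trivial.
The first claim follows by downward induction from
\[
[\kappa_\XX(v)=C]=[C\subseteq\kappa_\XX(v)]-\sum_{C'\in\mathcal K,\ C'\supsetneq C}[\kappa_\XX(v)=C'].
\]
For the second, apply $(\ast)$ to $[\kappa_\XX(v)=C]$ for each $C\notin\{\kappa_\GG(v),\kappa_\HH(v)\}$.
\end{proof}

The same inversion lies behind the simplices found in \cite{XY12} for a fixed node order and in \cite{LRS22} for stars.
For $v\in\Delta$ let $x_v(\XX)$ be the indicator of $\kappa_\XX(v)=\kappa_\HH(v)$.
It is affine, with $x_v(\GG)=0$ and $x_v(\HH)=1$.
By Lemma~\ref{lem: two cores}, the values $x_v(\XX)$, $v\in\Delta$, determine $c_\XX$ for $\XX\in\FF$.

\begin{definition}
Two nodes $u,v$ are \emph{linked}, with respect to $\GG$ and $\HH$, if they lie in $\Delta$ and $x_u=x_v$ on $\FF$.
\end{definition}

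This is an equivalence relation on $\Delta$.
Linusson and Restadh tie coordinates together in a similar way to produce faces of the chordal graph polytope \cite[Lemma 3.8]{LR23}.

\begin{lemma}
\label{lem: linked}
If all nodes of $\Delta$ are linked to each other, then $\dist(\GG,\HH)\leq1$.
If $u,v\in\Delta$ are not linked, then $(x_u,x_v)$ takes all four values in $\{0,1\}^2$ on $\FF$.
\end{lemma}

\begin{proof}
In the first case the face has no vertices other than $c_\GG$ and $c_\HH$.
In the second, $(0,0)$ and $(1,1)$ are attained at $\GG$ and $\HH$.
If $(0,1)$ or $(1,0)$ were missing, then $(\ast)$ applied to $x_u-x_v$ or $x_v-x_u$ would link $u$ and $v$.
\end{proof}

Two local configurations force a link.

\begin{lemma}
\label{lem: rules}
Adjacent nodes $u$ and $v$ are linked in each of the following cases.
\begin{itemize}
\item[(R1)] $u\in\kappa_\GG(v)\cup\kappa_\HH(v)$ and $v\in\kappa_\GG(u)\cup\kappa_\HH(u)$.
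\item[(R2)] There are $a,b$ such that each of $a\to u\leftarrow b$ and $a\to v\leftarrow b$ is a v-structure of exactly one of $\GG$ and $\HH$.
\end{itemize}
\end{lemma}

\begin{proof}
In (R1) we may assume $u\in\kappa_\GG(v)$.
Then $v\notin\kappa_\GG(u)$, so $v\in\kappa_\HH(u)$, and so $u\notin\kappa_\HH(v)$.
Hence $u,v\in\Delta$.
The value $(x_u,x_v)=(1,0)$ would require both $v\to u$ and $u\to v$, so the nodes are linked by Lemma~\ref{lem: linked}.

In (R2) clearly $u,v\in\Delta$.
Let $y_u$, $y_v$, and $y$ be the coordinates indexed by $\{a,b,u\}$, $\{a,b,v\}$, and $\{a,b,u,v\}$.
Then $y=\max(y_u,y_v)$ on all DAGs.
Indeed, $y=1$ means that $u$ or $v$ is a child of the other three nodes.
Conversely, if $a\to u\leftarrow b$, then either $v\to u$, or $u\to v$ and hence $a\to v\leftarrow b$; in both cases $y=1$.

On $\FF$ we have $y_u=x_u$ if the v-structure at $u$ belongs to $\HH$, and $y_u=1-x_u$ otherwise; likewise for $v$.
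If the two v-structures belong to the same DAG, then $(\ast)$ applied to $y-y_u$ and $y-y_v$ gives $y_u=y_v$.
If not, then $(\ast)$ applied to $1-y$ and $y_u+y_v-y$ gives $y_u+y_v=1$.
Either way $x_u=x_v$ on $\FF$.
\end{proof}

\subsection{Trees}
\label{subsec: trees}
Our walk grows a region of sinks and sources around the centre of the tree.
Every step reverses the whole region, and this links all the changes made along its boundary.

\begin{proposition}
\label{prop: tree upper}
If $G$ is a tree whose longest path has $p$ edges, then $\diam\CIM_G\leq p$.
\end{proposition}

The steps are special cases of the essential flips of \cite{LRS22}.
We verify directly that they are edges.

\begin{lemma}
\label{lem: tree step}
Let $G$ be a tree, and suppose that the edges on which $\cA$ and $\cB$ differ form a subtree $T$.
If every internal node of $T$ is a sink or a source of $\cB$, then $\dist(\cA,\cB)\leq1$.
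\end{lemma}

\begin{proof}
Let $R$ be the union of $\Delta(\cA,\cB)$ and the set of internal nodes of $T$.
Then $R$ is empty or induces a connected subgraph of $T$.
Let $v\in R$ and let $u$ be a neighbour of $v$ in $T$.
We claim that $u\in\kappa_\cA(v)\cup\kappa_\cB(v)$.
If $v$ is internal in $T$, then it meets at least two edges of $T$, and in one of the two DAGs they all point to $v$.
If $v$ is a leaf of $T$, then its two parent sets differ only in $u$, and \eqref{eq: lost parent} applies.
By (R1), adjacent nodes of $R$ are linked, and Lemma~\ref{lem: linked} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: tree upper}]
For $p\leq1$ the polytope is a point, so let $s=\lfloor p/2\rfloor\geq1$.
Let $U_0$ be the centre of $G$, which is one node if $p$ is even and two adjacent nodes if $p$ is odd.
Let $U_k$ be the set of nodes within distance $k$ of $U_0$.
Every edge meets $U_{s-1}$.

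There are two \emph{alternating} orientations of $G$, in which every node is a sink or a source.
Given $\GG$, let $\ZZ_0$ be one of them.
If $p$ is odd, choose the one that disagrees with $\GG$ on the edge inside $U_0$.
Let $\ZZ_k$ be the reverse of $\ZZ_{k-1}$.
Put $\GG_{-1}=\GG$, and for $k\geq0$ let $\GG_k$ agree with $\ZZ_k$ on the edges meeting $U_k$ and with $\GG$ elsewhere.

Passing from $\GG_{k-1}$ to $\GG_k$ reverses every edge inside $U_k$ and no edge disjoint from $U_k$.
The reversed edges, if there are any, therefore form a subtree whose internal nodes lie in $U_k$.
By Lemma~\ref{lem: tree step}, $\GG$ is within distance $s$ of $\GG_{s-1}=\ZZ_{s-1}$.
If $p$ is even, then $\ZZ_0$ can be the same for all $\GG$, so the diameter is at most $2s$.
If $p$ is odd, it is at most $2s+1$, since the two alternating orientations are within distance $1$ by the same lemma.
\end{proof}

Between two DAGs, the region first grows and then shrinks.
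On a tree with many long branches both phases are needed.

\begin{proposition}
\label{prop: spider}
Let $r\geq2$, and let $G$ consist of $2r-2$ paths of length $r$ glued at a common endpoint $o$.
Then $\diam\CIM_G\geq2r-2$.
\end{proposition}

We encode DAGs by stable sets, as in \cite{LRS22}, and use the exchange argument familiar from stable set polytopes \cite{Chv75}.

\begin{proof}
Number the nodes of each path $0,1,\dots,r$, starting at $o$.
A DAG assigns to each path a binary word $s_0\dots s_{r-1}$.
Here $s_0=1$ if node $1$ is in the core of $o$, and for $i\geq1$ we have $s_i=1$ if there is a v-structure at node $i$.
These words record exactly the cores of the DAG.
No word has two consecutive ones, and the number of words with $s_0=1$ is not one.
Conversely, any such family of words is realised by directing the edge between $i$ and $i+1$ towards $o$ exactly when $s_i=1$.

Let $c_\XX$ and $c_\YY$ be the ends of an edge.
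Suppose that on some path there is a maximal interval $I$ of positions where their words differ, with $0\notin I$.
Exchanging the two words on $I$ creates no consecutive ones, so it yields DAGs $\XX'$ and $\YY'$.
In a tree, each non-constant coordinate of the imset depends on the core of a single node.
Hence $c_\XX+c_\YY=c_{\XX'}+c_{\YY'}$.
Since $c_{\XX'}\neq c_\XX$, the rhombus criterion gives $c_{\XX'}=c_\YY$.
Consequently each step along an edge either changes only one word, or complements a possibly empty initial segment of every word.

Consider a walk from the vertex where all words are $0\dots00$ to the vertex where all words are $0\dots01$, and suppose that it has fewer than $2r-2$ steps.
Then some word is only ever changed by complementing initial segments.
For this word put $s_r=0$ and $d_i=s_i+s_{i+1}\bmod2$ for $0\leq i\leq r-1$.
Complementing $s_0\dots s_i$ changes $d_i$ and no other $d_j$.
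The vector $d$ starts at zero and ends at $(0,\dots,0,1,1)$, so $d_{r-2}$ and $d_{r-1}$ each change at least once.
When $d_{r-1}$ changes, neither the word nor its complement has consecutive ones, so at that moment $d_0=\dots=d_{r-2}=1$.
Hence each of $d_0,\dots,d_{r-3}$ changes at least twice.
This takes at least $2(r-2)+2=2r-2$ steps, a contradiction.
\end{proof}

Together with the lower bound in \eqref{eq: restadh}, the two propositions give the following.

\begin{theorem}
\label{thm: trees}
If $G$ is a tree whose longest path has $p$ edges, then
\[
\lfloor p/2\rfloor\leq\diam\CIM_G\leq p.
\]
For every even $p\geq4$ there is such a tree with $\diam\CIM_G\geq p-2$.
\end{theorem}

We always have $p\leq m+1$, whereas $m$ is unbounded for each fixed $p\geq4$.
Taking $r=3$ in Proposition~\ref{prop: spider} gives a tree on $13$ nodes for which the lower bound is not attained; the computations in \cite{R23} went up to $9$ nodes.

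\begin{corollary}
For a uniformly random tree $G$ on $[n]$, the expectation of $\diam\CIM_G$ is $\Theta(\sqrt n)$.
\end{corollary}

\begin{proof}
Let $h$ be the largest distance from node $1$ to another node.
Then $h\leq p\leq2h$, and the expectation of $h$ is asymptotic to $\sqrt{2\pi n}$ by R\'enyi and Szekeres \cite{RS67}.
\end{proof}

\subsection{Connected Graphs}
\label{subsec: connected}
In a general graph we must also preserve acyclicity and reorient the edges between nodes at equal distance from the centre.
Moreover, even the first step can fail.
The next example disproves \cite[Conjecture 1]{R23}.

\begin{example}
\label{ex: sink}
Let $G$ have the edges $12$, $13$, $14$, $15$, $23$, $34$.
Let $\GG$, $\HH$, $\XX$, $\YY$ be given by the topological orders
\[
(5,2,1,4,3),\qquad(5,1,4,3,2),\qquad(5,2,1,3,4),\qquad(1,5,2,4,3).
\]
Then $\HH$ arises from $\GG$ by making node $2$ a sink.
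All four imsets are $1$ on the cliques of $G$.
The other sets in their supports are $125$, $234$, $1234$ for $\GG$, none for $\HH$, only $125$ for $\XX$, and $234$, $1234$ for $\YY$.
So $c_\GG+c_\HH=c_\XX+c_\YY$, and $\conv(c_\GG,c_\HH)$ is not an edge.
\end{example}

In this example $\cl(2)\subsetneq\cl(1)$.
Call a node $o$ \emph{maximal} if $\cl(o)$ is not properly contained in $\cl(w)$ for any $w$.
Fix a maximal node $o$, and define
\[
L_0\coloneqq\{w\colon\cl(w)=\cl(o)\},\qquad
L_j\coloneqq\{w\colon w\text{ has distance $j$ from }L_0\}.
\]
We call the sets $L_j$ \emph{layers} and put $B_k\coloneqq L_0\cup\dots\cup L_k$.
For $k\geq1$, this is the set of nodes within distance $k$ of $o$.
The layer $L_0$ is a clique, and each of its nodes is adjacent to all of $L_1$.
Every $w\in L_1$ is non-adjacent to some other node of $L_1$, for otherwise $\cl(o)\subseteq\cl(w)$, and maximality would put $w$ in $L_0$.

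\begin{proposition}
\label{prop: ball}
For every graph $G$, maximal node $o$, and $k\geq0$,
\[
\diam\CIM_G\leq2k+2+\diam\CIM_{G-B_k}.
\]
\end{proposition}

The proof needs two lemmas and the following orientations.
Put $\GG^{(-1)}=\GG$.
For $k\geq0$, obtain $\GG^{(k)}$ from $\GG$ by directing every edge between $L_j$ and $L_{j+1}$, for $0\leq j\leq k$, towards the layer whose index has the parity of $k$.
For $j\leq k$, the edges with exactly one end in $L_j$ then either all enter $L_j$ or all leave it.
A directed cycle of $\GG^{(k)}$ would thus lie within one layer or outside $B_k$, where nothing was changed.
Hence $\GG^{(k)}$ is a DAG.

\begin{lemma}
\label{lem: step}
Let $k\geq0$ and suppose that $\GG-B_k=\HH-B_k$.
Then
\[
\dist\big(\GG^{(k-1)},\HH^{(k)}\big)\leq1.
\]
\end{lemma}

\begin{proof}
Put $\cA=\GG^{(k-1)}$ and $\cB=\HH^{(k)}$.
In this proof $\Delta$, $\FF$, and links refer to $\cA$ and $\cB$.
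If $L_1=\emptyset$, then $B_k$ is a complete component of $G$ and $\Delta=\emptyset$.
So assume $L_1\neq\emptyset$.
By Lemma~\ref{lem: linked} it suffices to link all nodes of $\Delta$.

For $0\leq j\leq k$ let $\PP_j=\cB$ if $k-j$ is even and $\PP_j=\cA$ otherwise.
In $\PP_j$, every edge with exactly one end in $L_j$ points into $L_j$.
Let $u\in L_j$ and $v\in L_{j+1}$ be adjacent, with $j\leq k$.
Then $u$ has another neighbour that is non-adjacent to $v$, lying in $L_{j-1}$ if $j\geq1$ and in $L_1$ if $j=0$.
Hence $v\in\kappa_{\PP_j}(u)$.
For such $u$ and $v$, rule (R1) gives
\begin{equation}
\label{eq: down}
u\in\kappa_\cA(v)\cup\kappa_\cB(v)\quad\Longrightarrow\quad u\text{ and }v\text{ are linked}.
\end{equation}
Call a node $u\in L_j$, $j\leq k$, \emph{open} if it has a neighbour in $L_{j+1}$.

\smallskip
\emph{Step 1: the nodes of $L_0\cap\Delta$ are linked to each other.}
Let $u,u'$ be two of them.
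Both have core $L_1$ in $\PP_0$.
In the other of the two DAGs, say $u\to u'$.
Since $u'\in\Delta$, it has a child $a\in L_1$ in that DAG, and then also $u\to a$.
Choose $b\in L_1\setminus\{a\}$ non-adjacent to $a$.
The v-structures $a\to u\leftarrow b$ and $a\to u'\leftarrow b$ occur only in $\PP_0$, so (R2) applies.

\smallskip
\emph{Step 2: every open node outside $L_0$ is linked to a node of $L_0$.}
Let $v\in L_j$ be open, with $1\leq j\leq k$, and let $u\in L_{j-1}$ be a neighbour of $v$.
In $\PP_j$, the node $u$ and a node of $L_{j+1}$ form a v-structure at $v$.
By \eqref{eq: down}, $v$ is linked to the open node $u$, and we conclude by induction on $j$.

Thus all open nodes in $\Delta$ are linked to each other.
If $k\geq1$, then every open node lies in $\Delta$, because the nodes of $L_0$ have empty core in $\PP_1$.

\smallskip
\emph{Step 3: every $v\in\Delta\setminus B_k$ is linked to an open node.}
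As $\cA-B_k=\cB-B_k$, we have $v\in L_{k+1}$ and $\pa_\cB(v)=\pa_\cA(v)\setminus L_k$.
By \eqref{eq: lost parent}, $\kappa_\cA(v)$ contains a node of $L_k$, and \eqref{eq: down} applies.

\smallskip
\emph{Step 4: every remaining $v\in\Delta$ is linked to an open node.}
Here $v\in L_j$ with $1\leq j\leq k$, and $v$ is not open.
Suppose that $v$ is linked to no open node.
Write $\PP=\PP_j$ and $\QQ=\PP_{j-1}$, so that $\{\PP,\QQ\}=\{\cA,\cB\}$.
Let $W\neq\emptyset$ be the set of neighbours of $v$ in $L_{j-1}$; these are open.
By \eqref{eq: down}, both cores of $v$ avoid $W$, so they lie in $L_j$.
The nodes of $W$ are parents of $v$ in $\PP$ outside its core, so each is adjacent to every other parent of $v$ in $\PP$.
In particular $W$ is a clique.

Take a v-structure $a\to v\leftarrow b$ that belongs to exactly one of $\PP$ and $\QQ$.
Then $a,b\in L_j$.
No $w\in W$ is adjacent to both $a$ and $b$.
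Otherwise $a\to w\leftarrow b$ would occur in $\QQ$ but not in $\PP$, and (R2) would link $v$ to $w$.
It follows that $a$ and $b$ are not both parents of $v$ in $\PP$, so our v-structure belongs to $\QQ$.

We claim that each $t\in\{a,b\}$ has a neighbour $w_t\in W$.
If $t\to v$ in $\PP$, then any node of $W$ will do.
If $v\to t$ in $\PP$, take a neighbour $w\in L_{j-1}$ of $t$.
Were $w\notin W$, then $w\to t\leftarrow v$ would be a v-structure of $\PP$.
Then $t$ would be linked to the open node $w$ by \eqref{eq: down}, and to $v$ by (R1), contrary to our assumption.
This proves the claim.

Now $w_a$ is not adjacent to $b$, and $w_b$ is not adjacent to $a$.
So $w_a$ and $w_b$ are distinct, and they are adjacent.
They are linked to each other but not to $v$.
By Lemma~\ref{lem: linked} there is $\XX\in\FF$ with
\[
\kappa_\XX(v)=\kappa_\QQ(v),\qquad\kappa_\XX(w_a)=\kappa_\PP(w_a),\qquad\kappa_\XX(w_b)=\kappa_\PP(w_b).
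\]
In $\XX$ we have $a\to v\leftarrow b$.
Since $w_a\notin\kappa_\XX(v)$ and $w_a$ is not adjacent to $b$, we must have $v\to w_a$, and hence $a\to w_a$.
Likewise $b\to w_b$.
By symmetry assume that $w_a\to w_b$ in $\XX$.
Then $w_a\to w_b\leftarrow b$ is a v-structure, so $b\in\kappa_\XX(w_b)=\kappa_\PP(w_b)$.
But $w_b\to b$ in $\PP$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem: lift}
Suppose that $\cA$ and $\cB$ agree on all edges meeting a set $B$, and that in both DAGs every edge with exactly one end in $B$ points into $B$.
Then $\dist(\cA,\cB)\leq\diam\CIM_{G-B}$.
\end{lemma}

\begin{proof}
Every acyclic orientation of $G-B$ extends to a DAG by orienting the remaining edges as in $\cA$, and Markov equivalent orientations have Markov equivalent extensions.
It is therefore enough to prove $\dist(\cA,\cB)\leq1$ when $c_{\cA-B}$ and $c_{\cB-B}$ span an edge of $\CIM_{G-B}$.

Forgetting the coordinates that meet $B$ maps $c_\XX$ to $c_{\XX-B}$.
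The preimage of the edge in $\CIM_G$ is a face containing $c_\cA$ and $c_\cB$.
So if $\XX\in\FF(\cA,\cB)$, then $\XX-B$ is Markov equivalent to $\cA-B$ or to $\cB-B$, say the former.
We now apply Lemma~\ref{lem: two cores}.
For $v\in B$ it gives $\kappa_\XX(v)=\kappa_\cA(v)$, since $\kappa_\cA(v)=\kappa_\cB(v)$.
For $v\notin B$ it shows that $\kappa_\XX(v)$ avoids $B$, whence
\[
\kappa_\XX(v)=\kappa_{\XX-B}(v)=\kappa_{\cA-B}(v)=\kappa_\cA(v).
\]
Thus $c_\XX=c_\cA$, and the smallest face containing $c_\cA$ and $c_\cB$ has no other vertex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: ball}]
Given $\GG$ and $\HH$, let $\XX$ be the DAG that agrees with $\GG$ on $G-B_k$, agrees with $\HH$ inside $B_k$, and has all other edges pointing into $B_k$.
By Lemma~\ref{lem: step}, each of the sequences
\[
\GG,\ \GG^{(0)},\ \dots,\ \GG^{(k-1)},\ \XX^{(k)}
\qquad\text{and}\qquad
\HH,\ \HH^{(0)},\ \dots,\ \HH^{(k)}
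\]
gives a walk of length at most $k+1$.
Lemma~\ref{lem: lift}, with $B=B_k$, applies to $\XX^{(k)}$ and $\HH^{(k)}$.
\end{proof}

Letting $B_k$ be the whole graph gives our main result.

\begin{theorem}
\label{thm: radius}
If $G$ is a connected graph of radius $r$, then $\diam\CIM_G\leq2r+2$.
For every $r\geq2$ there is a tree of radius $r$ with $\diam\CIM_G\geq2r-2$.
\end{theorem}

\begin{proof}
We may assume $r\geq1$.
Let $w$ be within distance $r$ of all nodes, and choose a maximal node $o$ with $\cl(w)\subseteq\cl(o)$.
Every node is within distance $r-1$ of $\cl(w)$, and hence within distance $r$ of $o$.
So $B_r=[n]$, and Proposition~\ref{prop: ball} gives the upper bound.
The second statement is Proposition~\ref{prop: spider}.
\end{proof}

\begin{example}
Let $G$ be a uniformly random graph on $[n]$.
The probability that some two nodes have no common neighbour is at most $\binom n2(3/4)^{n-2}$.
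Hence $\diam\CIM_G\leq6$ with probability tending to $1$, while $|E|$ is of order $n^2$.
\end{example}

\subsection{Diamond-Free Graphs}
\label{subsec: diamond}
When the radius is comparable to $n$, a different walk does better.
A \emph{diamond} is an induced subgraph with four nodes and five edges.
Its two nodes of degree three are its \emph{middle nodes}, and the other two are its \emph{tips}.

We use Naddef's method of fixing one coordinate of a $0/1$-polytope at each step \cite{Naddef89}.
What matters here is that the coordinate is always fixed to $0$.

\begin{lemma}
\label{lem: walk}
For any $\GG$ and $\HH$ there are $\XX\in\FF(\GG,\HH)$ and $S\subseteq\Delta(\GG,\HH)$ such that
\begin{enumerate}
\item $\dist(\GG,\HH)\leq|S|$;
\item no two nodes of $S$ are linked;
\item at each $v\in S$, one of $\GG$ and $\HH$ has a v-structure that $\XX$ does not have.
\end{enumerate}
\end{lemma}

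\begin{proof}
Start with $(\GG_0,\HH_0)=(\GG,\HH)$, and let $F_i$ be the smallest face containing the imsets of the $i$th pair.
Suppose that $\GG_i$ and $\HH_i$ are not Markov equivalent.
Then one of them has a v-structure, at some node $v_i$, that the other does not have.
Let $y_i$ be the corresponding coordinate.
The vertex with $y_i=1$ has a neighbour in $F_i$ with $y_i=0$.
Replace it by that neighbour to get the next pair.
Then $F_{i+1}\subseteq F_i\cap\{y_i=0\}\subsetneq F_i$.
So after some number $d$ of steps both DAGs have the same imset $c_\XX$, and $\dist(\GG,\HH)\leq d$.

The coordinate $y_i$ is non-constant on $F_0$ and is determined by the core at $v_i$.
By Lemma~\ref{lem: two cores}, we have $v_i\in\Delta(\GG,\HH)$, and $y_i$ equals $x_{v_i}$ or $1-x_{v_i}$ on $F_0$.
In particular $y_i=1$ at $\GG$ or at $\HH$, while $y_i=0$ at $\XX$.
For $i<j$, the function $x_{v_i}$ is constant on $F_j$ and $x_{v_j}$ is not.
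So $v_i$ and $v_j$ are distinct and not linked, and we take $S=\{v_0,\dots,v_{d-1}\}$.
\end{proof}

\begin{proposition}
\label{prop: forest}
Let $S$ be as in Lemma~\ref{lem: walk}, and let $S'$ consist of those nodes of $S$ that are not a middle node of any diamond.
Then $|S'|\leq(n-1)/2$.
\end{proposition}

\begin{proof}
Let $\XX$ be as in the lemma and $\FF=\FF(\GG,\HH)$.
For $v\in S'$, let $A_v$ be the one of $\kappa_\GG(v)$ and $\kappa_\HH(v)$ that differs from $\kappa_\XX(v)$.
Call two non-adjacent nodes of $A_v$ an \emph{admissible pair at $v$} if they are not both parents of $v$ in $\XX$.
By property (3), such a pair exists.

A \emph{selection} is a choice of one admissible pair $\{a,b\}$ at each $v\in S'$.
We then say that $v$ \emph{owns} the edges $av$ and $bv$.
In no selection is an edge $uv$ owned by both its ends, since $u\in A_v$ and $v\in A_u$ would link them by (R1).
So there are exactly $2|S'|$ owned edges, and it suffices to prove that they form a forest.

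Suppose not, and among all selections and all cycles of owned edges choose a shortest cycle $Z$.
Let $z$ be the last node of $Z$ in a topological order of $\XX$, and let $u,w$ be its neighbours on $Z$.
Then $u\to z\leftarrow w$ in $\XX$, so $\{u,w\}$ is not an admissible pair at $z$.
We may therefore assume that $u$ owns $zu$.
Let $t\in\{w,z\}$ be the owner of $zw$.
The nodes $u$ and $t$ are distinct members of $S'$, so they are not linked.

If $u$ and $w$ were non-adjacent, then $u,w\in\kappa_\XX(z)$, and this set is $\kappa_\GG(z)$ or $\kappa_\HH(z)$.
Rule (R1) would link $z$ to $u$, and also to $w$ if $t=w$.
In either case $u$ would be linked to $t$.
Hence $u,w,z$ form a triangle.

Let $\{z,b\}$ be the pair selected at $u$, and let $\{s,b'\}$ be the pair selected at $t$, where $\{s,t\}=\{w,z\}$.
Neither $b$ nor $b'$ lies in the triangle.
If $b$ were adjacent to $w$, then $u$ would be a middle node of the diamond on $\{u,w,z,b\}$.
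So $b$ is not adjacent to $w$.
In the same way, as $t$ is not a middle node, $b'$ is not adjacent to $u$.

By Lemma~\ref{lem: linked}, some $\YY\in\FF$ has core $A_u$ at $u$ and core $A_t$ at $t$.
If $t=z$, then $w\to z\to u$ in $\YY$, and so $w\to u$.
If $t=w$, then the roles of $u$ and $w$ have so far been symmetric, and we may assume $w\to u$ in $\YY$.
In both cases $\YY$ contains $t\to u$ and the v-structure $w\to u\leftarrow b$.
Therefore
\[
u\notin A_t\qquad\text{and}\qquad w,b\in A_u.
\]

Suppose that $\{w,b\}$ is admissible at $u$, and select it in place of $\{z,b\}$.
Then $u$ owns $uw$ instead of $uz$.
If $Z$ is a triangle, then $uw$ was already owned by $w$ and is now owned twice, which is impossible.
Otherwise, replacing $u-z-w$ by $u-w$ gives a shorter cycle of owned edges, contrary to the choice of $Z$.

So $\{w,b\}$ is not admissible.
This means that $w\to u\leftarrow b$ in $\XX$, and thus $b\in\kappa_\XX(u)$.
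By Lemma~\ref{lem: linked} again, some $\YY'\in\FF$ has core $A_t$ at $t$ and core $\kappa_\XX(u)$ at $u$.
In $\YY'$ we have $b'\to t$, while $u\notin A_t$ and $u$ is not adjacent to $b'$.
This forces $t\to u$.
It follows that $z\to u$ in $\YY'$: either $t=z$, or $t=w$ and $z\to w\to u$.
Since also $b\to u$, we get $z\in\kappa_{\YY'}(u)=\kappa_\XX(u)$.
This contradicts $u\to z$ in $\XX$.
\end{proof}

If $G$ has no diamond, then $S'=S$.
For a path, the resulting bound meets the lower bound in \eqref{eq: restadh}.
We have thus proved the following.

\begin{theorem}
\label{thm: diamond}
If $G$ is a diamond-free graph on $n\geq1$ nodes, in particular if $G$ is a tree or is triangle-free, then
\[
\diam\CIM_G\leq\left\lfloor\frac{n-1}{2}\right\rfloor.
\]
Equality holds for the path on $n$ nodes.
\end{theorem}

\subsection{Arbitrary Graphs}
\label{subsec: arbitrary}
The two methods complement each other.
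Proposition~\ref{prop: ball} is efficient near a node of large degree, and a graph with small degrees has few diamonds.

\begin{theorem}
\label{thm: general}
Every graph $G$ on $n$ nodes satisfies $\diam\CIM_G\leq4n/5$.
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial.
Let $o$ be a node of largest degree; such a node is maximal.
If its degree is at least $4$, then $|B_1|\geq5$, and Proposition~\ref{prop: ball} gives
\[
\diam\CIM_G\leq4+\tfrac45(n-5)=\tfrac45n.
\]

Now let all degrees be at most $3$.
Then the node set of a diamond is $\cl(u)$ for each of its middle nodes $u$.
We claim that two diamonds $D$ and $D'$ that share a node are equal.
A tip of $D$ has at most one neighbour outside $D$, and every node of $D'$ has at least two neighbours in $D'$.
So $D'$ contains a middle node $u$ of $D$.
If $u$ is a tip of $D'$, then the middle nodes of $D'$ are two adjacent neighbours of $u$, and one of them is the other middle node of $D$.
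In every case $D$ and $D'$ share a middle node, which proves the claim.
Hence there are at most $n/4$ diamonds.

Given $\GG$ and $\HH$, take $S$ as in Lemma~\ref{lem: walk}.
The only possible v-structure at a middle node has the two tips as its parents.
By (R2), the two middle nodes of a diamond are linked whenever both lie in $\Delta(\GG,\HH)$, so $S$ contains at most one of them.
Proposition~\ref{prop: forest} now gives
\[
\dist(\GG,\HH)\leq|S|\leq\frac{n-1}{2}+\frac n4<\frac{4n}{5}.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec: discussion}
For a connected skeleton, $\CIM_G$ can have large diameter only if $G$ has.
The largest diameter among skeletons of radius $r\geq2$ lies between $2r-2$ and $2r+2$, and we have not determined the additive constant.

In terms of $n$, Theorem~\ref{thm: diamond} settles the extremal problem for trees, for triangle-free graphs, and for diamond-free graphs.
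Over all graphs, our results only place the maximum between $\lfloor(n-1)/2\rfloor$ and $4n/5$.
We expect the path to remain extremal.

\begin{conjecture}
Every graph $G$ on $n\geq1$ nodes satisfies $\diam\CIM_G\leq\lfloor(n-1)/2\rfloor$.
\end{conjecture}

The walks behind Theorem~\ref{thm: radius} are explicit and can be computed by breadth-first search.
A single step may reverse almost every edge of the DAG, and it need not improve a given score.
It would be interesting to know whether such global moves can help a greedy search to leave the local optima of single edge reversals.

\end{document}
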